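\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
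\newcommand{\Reg}{\mathbf{Regret}}
\newcommand{\lock}{\mathsf{lock}}
\newcommand{\probe}{\mathsf{probe}}
\newcommand{\sink}{\mathsf{sink}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\armed}{\mathsf{armed}}
\newcommand{\flash}{\mathsf{flash}}

\title{A Short Proof of the Lower Bounds for Learning in Revealing POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, Xiong, Mei and Bai (2023) proved three lower bounds for reinforcement learning in revealing POMDPs: a single-step PAC bound, a multi-step PAC bound that grows as $S^{3/2}$ in the number of latent states, and a multi-step regret bound of order $T^{2/3}$. We give a short, self-contained proof of all three, with the same dependence on every parameter and over the full parameter ranges. Our hard instances can be simulated exactly from two tapes of i.i.d.\ samples. It then suffices to count how often the tapes are read and to compute one second moment for a sample of fixed size. No divergence between interactive transcripts has to be estimated. One family of instances gives both multi-step bounds. For the single-step bound we introduce a combination lock whose observations are exactly independent, although its latent state persists over time.
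\end{abstract}

\section{Introduction}

Learning a general Partially Observable Markov Decision Process (POMDP) can take a number of episodes exponential in the horizon \citep{krishnamurthy2016}. The \emph{revealing condition} \citep{jin2020,liu2022} removes this obstruction by asking that a window of $m$ observations carry a definite amount of information about the latent state. \citet{chen2023} showed how costly learning remains under this condition. Their PAC lower bounds are products of powers of the numbers of states, observations and actions, the inverse revealing constant and the inverse accuracy. They also showed that for $m\ge2$ the regret can be of order $T^{2/3}$.

The idea behind their bounds is to hide a uniformity testing problem inside a combination lock. Turning this idea into a proof is laborious, because the learner chooses adaptively when to draw a sample, and samples from the same episode can be dependent. Their proof uses three families of instances. For each family, it bounds the $\chi^2$-divergence between the transcripts of an early-stopped algorithm by a martingale argument.

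This paper keeps the idea and removes that analysis. Our contributions are as follows.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item We reduce all three bounds to one statement about guessing a hidden entrance (Proposition~\ref{prop:guess}). Its proof uses Markov's inequality and a non-adaptive testing bound, which we prove in a few lines.
\item We obtain both terms of the multi-step PAC bound, and the regret bound, from a single construction (Appendix~\ref{app:multi}).
\item We construct a single-step revealing lock with independent observations (Appendix~\ref{app:single}). Its latent state records whether an informative observation is still to come.
\end{itemize}
Table~\ref{tab:compare} compares the two proofs. The appendices contain the complete argument and rely on no result from the literature.

\begin{table}[t]
\centering\small
\caption{The original proof and the present one.}
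\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & \citet{chen2023} & This paper\\
\midrule
Hard families & three & two\\
Second moment & of the transcript, once per family & of an i.i.d.\ sample, once\\
Adaptivity & martingale identity and truncation lemma & counting reads of two tapes\\
The $S^{3/2}$ term & separate family and augmented process & a parameter of the regret family\\
Revealing condition & block decompositions and pseudo-inverses & an unbiased state estimator\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Revealing POMDPs}
The single-step and multi-step conditions are due to \citet{jin2020} and \citet{liu2022}, and \citet{chen2022} give polynomial upper bounds. The theorems proved here are those of \citet{chen2023}, and we know of no other proof of them. We also take from that paper the architecture of the instances: an observable entrance, a lock, and a hidden testing problem. Our multi-step family merges their two multi-step families. In particular, costly revealing actions, periodic opportunities to use them, and parallel locks with a common password are their ideas. The entrance is a variant of the tree of \citet{domingues2021}, and the lock goes back to \citet{krishnamurthy2016}. \citet{guo2024} build left inverses out of statistical tests, in the same spirit as our Lemma~\ref{lem:reveal}.

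\paragraph{Lower bound techniques}
The testing instance and its second moment calculation are due to \citet{paninski2008}, and the method to Ingster \citep[see][]{ingster2003}. Drawing all samples in advance is the stack-of-rewards model for bandits \citep[Section~4.6]{lattimore2020}, and \citet{simchowitz2017} use such a representation to prove lower bounds for adaptive sampling. Averaging over a hidden arm under a null model is the argument of \citet{auer2002}. A different route around stopping-time arguments is the interactive Le Cam method of \citet{chen2024}, which \citet{krishnamurthy2025} apply to rich-observation locks. That method still requires a bound on a distance between interactive transcripts.

\section{Preliminaries}

\paragraph{POMDPs}
A POMDP has a horizon $H$ and finite sets $\cS,\cO,\cA$ of states, observations and actions. At step $h$ the hidden state $s_h$ emits $o_h\sim\mathbb{O}_h(\cdot\mid s_h)$. The learner plays $a_h$ and receives $r_h(o_h,a_h)\ge0$, and the state moves to $s_{h+1}\sim\TT_h(\cdot\mid s_h,a_h)$. The rewards of an episode sum to at most $1$. We view $\TT_h$ as a matrix with one column for each pair $(s,a)$, and $\TT_0$ as the initial distribution. We write $e_s\in\mathbb{R}^{\cS}$ for the point mass at $s$. A POMDP has \emph{size} $(S,O,A,H)$ if $|\cS|\le S$, $|\cO|\le O$, $|\cA|=A$ and its horizon is $H$.

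\paragraph{Learning goals}
Policies may be randomized and may depend on the observed history. Let $V_M(\pi)$ be the expected total reward of $\pi$ in the model $M$, and let $V_M^\star=\max_\pi V_M(\pi)$. An algorithm plays policies $\pi^{(1)},\dots,\pi^{(T)}$, chosen adaptively, and incurs $\Reg=\sum_{t\le T}(V_M^\star-V_M(\pi^{(t)}))$. It \emph{$\eps$-learns} a family $\cM$ if, for every $M\in\cM$, it then outputs a policy $\hat\pi$ with $V_M^\star-V_M(\hat\pi)<\eps$ with probability at least $3/4$.

\subsection{Revealing POMDPs}

For $h\le H-m+1$, let $\MM_{h,m}$ be the matrix with entries
\[
[\MM_{h,m}]_{(\bo,\bv),s}=\PP(o_{h:h+m-1}=\bo\mid s_h=s,\ a_{h:h+m-2}=\bv),\qquad \bo\in\cO^m,\ \bv\in\cA^{m-1},\ s\in\cS.
\]
For a vector $x$ indexed by the rows, put $\|x\|_*=\big(\sum_{\bv}(\sum_{\bo}|x(\bo,\bv)|)^2\big)^{1/2}$.

\begin{definition}[\citealp{chen2023}]\label{def:reveal}
A POMDP is \emph{$m$-step $\alpha$-revealing} if for each $h\le H-m+1$ there is a matrix $\MM^+$ such that $\MM^+\MM_{h,m}\TT_{h-1}=\TT_{h-1}$ and $\|\MM^+x\|_1\le\alpha^{-1}\|x\|_*$ for all $x$.
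\end{definition}

Throughout, $c>0$ denotes an absolute constant, and $\gtrsim$ hides an absolute constant.

\section{PAC lower bounds}

The two results of this section are Theorems~4 and~5 of \citet{chen2023}, in the numbering of the arXiv version.

\subsection{Single-step revealing POMDPs}

\begin{theorem}[Single-step PAC bound]\label{thm:single}
Let $O\ge S\ge5$, $A\ge3$, $H\ge4\log_2S$, $0<\alpha\le1/(5H)$ and $0<\eps\le0.01$. There is a family of $1$-step $\alpha$-revealing POMDPs of size $(S,O,A,H)$ that can be $\eps$-learned in $T$ episodes only if
\[
T\ge c\min\Big\{\frac{S\sqrt O\,AH}{\alpha^2\eps^2},\ \frac{SA^{H/2}H}{\eps^2}\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:single}.

\subsection{Multi-step revealing POMDPs}

\begin{theorem}[Multi-step PAC bound]\label{thm:multi}
Let $m\ge2$, $O\ge S\ge8$, $A\ge3$, $H\ge8\log_2S+2m$, $0<\alpha\le0.1$ and $0<\eps\le0.01$. There is a family of $m$-step $\alpha$-revealing POMDPs of size $(S,O,A,H)$ that can be $\eps$-learned in $T$ episodes only if
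\[
T\ge\frac cm\min\Big\{\frac{\max\{S^{3/2},SA\}\sqrt O\,A^{m-1}H}{\alpha^2\eps^2},\ \frac{SA^{H/2}H}{\eps^2}\Big\}.
\]
\end{theorem}
The original statement assumes $S\ge10$. The proof is in Appendix~\ref{app:multi}.

\section{Regret lower bound for the multi-step case}

\begin{theorem}[Multi-step regret bound]\label{thm:regret}
Let $m,S,O,A,H,\alpha$ be as in Theorem~\ref{thm:multi}, and let $T\ge1$. There is a family $\cM$ of $m$-step $\alpha$-revealing POMDPs of size $(S,O,A,H)$ on which every algorithm satisfies
\[
\max_{M\in\cM}\E_M[\Reg]\ge\frac c{\sqrt m}\min\Big\{\Big(\frac{S\sqrt O\,A^mH}{\alpha^2}\Big)^{1/3}T^{2/3},\ \sqrt{SA^{H/2}HT},\ T\Big\}.
\]
\end{theorem}
This implies Theorem~6 of \citet{chen2023}, which is stated with the prefactor $c/m$. The proof is in Appendix~\ref{app:multi}.

\section{Proof overview}

\subsection{Construction of hard instances}

Each episode starts in a fully observed \emph{corridor}, which has $N$ \emph{doors} into a lock. Here $N\gtrsim SAH/m$. A secret $\theta$ specifies one door and a password to be played after it. Playing both correctly raises the probability of a reward from $1/2$ to $(1+p)/2$. Any good policy must therefore use the secret door.

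A model differs from a fixed null model in two ways only. The final reward is biased if the whole password is played. Certain earlier observations come from a distribution on $2D$ points that is perturbed from uniform by $\delta=4\alpha p$, according to an unknown sign vector $\mu$. Which observations are affected depends only on $\theta$ and on the actions played.

\subsection{Calculation of the lower bound}

We write the perturbed observations on one tape and the biased rewards on another. A simulator that knows $\theta$ runs the model by reading these tapes. If the tapes are replaced by uniform noise, it runs the null model instead.

The first $c\sqrt D/\delta^2$ and $c/p^2$ entries of the two tapes cannot be reliably told apart from noise. Under noise the learner's actions are independent of $\theta$, so the expected number of reads is found by counting. If that number is small, then with constant probability the learner misses the door \emph{and} stays within those initial entries. This joint event depends on a fixed number of i.i.d.\ entries. It therefore keeps constant probability when the true tapes are restored.

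In the multi-step family, the learner reaches the first tape with probability at most $1/(NA^{m-2})$ per episode, and we may take $D\gtrsim SO$. This gives the $S^{3/2}$ term. With $D$ of order $O$ instead, the learner must also guess a probing action, which saves a further factor of order $A$. Probing forfeits the reward, and this gives the regret bound.

\subsection{Independence in the single-step case}

When $m=1$, the lock must leak information at every step. If a persistent hidden bit biases each observation, the observations are dependent and cannot be read from an i.i.d.\ tape.

We therefore start from the observations we want. Let independent \emph{flashes} occur with probability $\delta$ at each step before $H$, and with probability $p$ at step $H$. A flash produces a fully biased observation. Let the latent state say whether there is a flash now, no flash now but one later, or no flash from now on. This is a Markov chain. It is in one of the first two states with probability at most $p+H\delta$. Given that it is, it flashes with probability at least $\delta/(p+H\delta)$, which is of order $\alpha$. This is what the revealing condition requires.

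\section{Discussions}

\paragraph{Rank of the emissions}
Definition~\ref{def:reveal} asks for an inverse only on the column space of $\TT_{h-1}$. Our single-step family uses this freedom, since two of its states have the same emission law. It thus proves Theorem~\ref{thm:single} under exactly the definition of \citet{chen2023}, but would not serve for a variant that demands full column rank. In the multi-step family every $\MM_{h,m}$ has full column rank.

\paragraph{Remaining gaps}
We do not revisit the upper bounds in \citet{chen2023}, and the gaps in $S$, $O$ and $A$ described there are unchanged.

\section{Conclusion}

The PAC and regret lower bounds for revealing POMDPs follow from one fixed-sample testing bound, once the instances are arranged to read their informative observations from i.i.d.\ tapes. A different testing problem could be written on the first tape without changing the reduction, which may help in closing the remaining gaps.

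\appendix
\numberwithin{theorem}{section}

\section{Technical tools}

\begin{lemma}[Revealing through an unbiased estimator]\label{lem:reveal}
Suppose that for each $h\le H-m+1$ there are $\bv\in\cA^{m-1}$ and $g:\cO^m\to\mathbb{R}^{\cS}$ with two properties. First, $\|g(\bo)\|_1\le1/\alpha$ for all $\bo$. Second, for each column $\nu$ of $\TT_{h-1}$, we have $\E[g(o_{h:h+m-1})]=\nu$ when $s_h\sim\nu$ and $\bv$ is played. Then the POMDP is $m$-step $\alpha$-revealing.
\end{lemma}
\begin{proof}
Put $\MM^+x=\sum_{\bo}x(\bo,\bv)g(\bo)$. The second property says that $\MM^+\MM_{h,m}\nu=\nu$. The first gives $\|\MM^+x\|_1\le\alpha^{-1}\sum_{\bo}|x(\bo,\bv)|\le\alpha^{-1}\|x\|_*$.
\end{proof}

Fix an integer $D\ge1$ and $\delta,p\in(0,1]$. For $\mu\in\{\pm1\}^D$, let $\QQ_\mu$ be the law of two independent infinite tapes with i.i.d.\ entries:
\begin{itemize}[itemsep=0pt]
\item a \emph{sample} equals $(i,b)\in[D]\times\{\pm1\}$ with probability $(1+\delta\mu_ib)/(2D)$;
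\item a \emph{coin} equals $r\in\{\pm1\}$ with probability $(1+pr)/2$.
\end{itemize}
Under $\QQ_0$ all entries are independent and uniform. The symbol $\E_\mu$ denotes an average over uniform $\mu$. Set
\[
k_1=\frac{\sqrt D}{5\delta^2},\qquad k_2=\frac1{5p^2}.
\]

\begin{lemma}[Fixed-sample testing]\label{lem:tapes}
If an event $G$ is determined by the first $\lfloor k_1\rfloor$ samples, the first $\lfloor k_2\rfloor$ coins and independent randomness, then $\E_\mu\QQ_\mu(G)\ge\QQ_0(G)-1/4$.
\end{lemma}
\begin{proof}
Let $\Lambda_\mu$ be the likelihood ratio of these entries under $\QQ_\mu$ against $\QQ_0$, and let $\Lambda=\E_\mu\Lambda_\mu$. By independence of the entries, and then by $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,
\begin{align*}
\E_{\QQ_0}[\Lambda^2]
&=\E_{\mu,\mu'}\Big(1+\frac{\delta^2\langle\mu,\mu'\rangle}D\Big)^{\lfloor k_1\rfloor}(1+p^2)^{\lfloor k_2\rfloor}\\
&\le\cosh\Big(\frac{\lfloor k_1\rfloor\delta^2}D\Big)^De^{k_2p^2}
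\le\exp\Big(\frac{k_1^2\delta^4}{2D}+k_2p^2\Big)=e^{0.22}<\frac54.
\end{align*}
The total variation distance is therefore $\frac12\E_{\QQ_0}|\Lambda-1|\le\frac12(\E_{\QQ_0}[\Lambda^2]-1)^{1/2}\le\frac14$.
\end{proof}

\section{Reduction to guessing a door}\label{app:door}

\paragraph{The corridor}
Let $\cA=\{0,\dots,A-1\}$ and $n=\lfloor\log_2S\rfloor-2$, so that $S/8<2^n\le S/4$. The corridor states are the strings $x\in\{0,1\}^n$, and each emits its own name. Episodes start at $0^n$. At a step $h\le n$, an action $a\in\{0,1\}$ sets $x_h=a$. At a step $h>n$, action $0$ leaves $x$ unchanged. Every other action exits the corridor for the rest of the episode.

\paragraph{Doors}
The \emph{word} of an episode is $\ba=(a_1,\dots,a_{H-1})$. Given a set of steps $\cH\subseteq\{n+1,\dots,H-1\}$, a \emph{door} is an action sequence $x0\cdots0a$ with $x\in\{0,1\}^n$, $a\ne0$ and length in $\cH$. Playing a door is the same as exiting from a given state, at a given step, by a given action. A word begins with at most one door, and the number of doors is
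\begin{equation}\label{eq:N}
N=2^n(A-1)|\cH|\ge SA|\cH|/12.
\end{equation}

\begin{definition}[Door family]\label{def:family}
A \emph{door family} with parameters $(D,\delta,p)$ consists of a null model $M_0$ and models $M_{\theta,\mu}$, all starting with the corridor. Here $\mu\in\{\pm1\}^D$, and the \emph{secret} $\theta$ is drawn from a prior on a finite set. Each $\theta$ specifies a word $\ba^\theta$ that begins with a door $w^\theta$. We require the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \emph{Prior.} The door $w^\theta$ is uniform over the $N\ge4$ doors. Given the door, $\ba^\theta$ is uniform over a set of at least $A^{H/2-1}$ words.
\item \emph{Reward.} An episode earns $1$ (it \emph{wins}) or $0$, as determined by $o_H$. In $M_{\theta,\mu}$, given the history before $o_H$, it wins with probability $(1+p)/2$ if $\ba=\ba^\theta$, and with probability at most $1/2$ otherwise.
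\item \emph{Simulation.} For each $\theta$ there is a randomized simulator, not depending on $\mu$, that answers actions with observations and reads the two tapes from left to right. It reproduces $M_{\theta,\mu}$ when the tapes have law $\QQ_\mu$, and $M_0$ when they have law $\QQ_0$. In an episode with word $\ba$ it reads $\ind{\ba=\ba^\theta}$ coins, and a number $z_\theta(\ba)$ of samples.
\end{enumerate}
We write $z(\ba)=\E_\theta[z_\theta(\ba)]$.
\end{definition}

\begin{proposition}[The door cannot be guessed]\label{prop:guess}
Let an algorithm play $T$ episodes in a door family, with words $\ba^{(1)},\dots,\ba^{(T)}$, and then name a door $\hat w$. Suppose that
\begin{equation}\label{eq:budget}
\E_{M_0}\Big[\sum_{t\le T}z(\ba^{(t)})\Big]\le\frac{\sqrt D}{50\delta^2}
\qquad\text{and}\qquad
T\le\frac{NA^{H/2-1}}{50p^2}.
\end{equation}
Then in some model $M_{\theta,\mu}$ we have $\hat w\ne w^\theta$ with probability at least $0.3$.
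\end{proposition}
\begin{proof}
Run the algorithm against the simulator for $\theta$. Let $G_\theta$ be the event that $\hat w\ne w^\theta$, at most $k_1$ samples are read, and at most $k_2$ coins are read. Lemma~\ref{lem:tapes} applies to $G_\theta$, because a run that asks for any later entry is already outside $G_\theta$.

Under $\QQ_0$ the algorithm faces $M_0$ whatever $\theta$ is. For random $\theta$, its words and its guess are therefore independent of $\theta$. By (i), it guesses correctly with probability $1/N\le1/4$. By (i), (iii) and \eqref{eq:budget}, it causes on average at most $k_1/10$ samples and at most $T/(NA^{H/2-1})\le k_2/10$ coins to be read. Markov's inequality and Lemma~\ref{lem:tapes} now give
\[
\E_\theta\E_\mu\QQ_\mu(G_\theta)\ge\E_\theta\QQ_0(G_\theta)-\frac14\ge\Big(1-\frac14-\frac1{10}-\frac1{10}\Big)-\frac14=0.3.
\]
Some pair $(\theta,\mu)$ attains at least this average.
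\end{proof}

Let $q_\pi(w)$ be the probability that the policy $\pi$ begins by playing the door $w$. It does not depend on the model, since all models share the corridor, and $\sum_wq_\pi(w)\le1$. By (ii), in $M=M_{\theta,\mu}$ we have $V_M(\pi)\le\frac12+\frac p2q_\pi(w^\theta)$, while playing $\ba^\theta$ earns $\frac12+\frac p2$. Hence
\begin{equation}\label{eq:gap}
V_M^\star-V_M(\pi)\ge\frac p2\big(1-q_\pi(w^\theta)\big).
\end{equation}

\begin{corollary}[PAC bound for door families]\label{cor:pac}
Consider a door family with $p=4\eps$, $\delta=4\alpha p$ and $z(\ba)\le\bar z$ for all $\ba$. If an algorithm $\eps$-learns the models $M_{\theta,\mu}$ in $T$ episodes, then
\[
T\gtrsim\min\Big\{\frac{\sqrt D}{\bar z\,\alpha^2\eps^2},\ \frac{NA^{H/2-1}}{\eps^2}\Big\}.
\]
\end{corollary}
\begin{proof}
Let $\hat w$ maximize $q_{\hat\pi}$. If $V_M^\star-V_M(\hat\pi)<\eps$, then \eqref{eq:gap} gives $q_{\hat\pi}(w^\theta)>1/2$, and so $\hat w=w^\theta$. The guess is thus wrong with probability at most $1/4$ in every $M_{\theta,\mu}$. By Proposition~\ref{prop:guess}, one of the inequalities in \eqref{eq:budget} fails.
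\end{proof}

\section{Proof of Theorems~\ref{thm:multi} and~\ref{thm:regret}}\label{app:multi}

\subsection{Construction of hard instances}

Let $p\in(0,1]$ and $L\in\{1,\lfloor S/8\rfloor\}$; both are chosen below. Put
\[
K=\lfloor O/8\rfloor,\qquad D=LK,\qquad \sigma=4\alpha,\qquad \delta=\sigma p,
\]
and index $\mu$ by pairs $(j,i)\in[L]\times[K]$. Fix a set $\cB$ of $\lfloor A/3\rfloor\ge A/5$ actions. Call a step $h\in[H-1]$ a \emph{checkpoint} if $h\equiv n+1\pmod{m-1}$. Let $\cH$ be the set of checkpoints in $[n+1,H/5]$.

\paragraph{Secret}
The secret is $\theta=(\ba^\theta,\beta)$. The door $w^\theta$ is uniform. Each later letter of $\ba^\theta$ is uniform on $\cA\setminus\cB$ at a checkpoint and uniform on $\cA$ at any other step. The action $\beta$ is uniform on $\cB$. All these choices are independent.

\paragraph{Transitions}
Outside the corridor, the states are $\lock(j,u)$, $\probe(j,u)$ and $\sink(j)$, with a \emph{label} $j\in[L]$ and a hidden bit $u\in\{0,1\}$.
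\begin{itemize}[itemsep=0pt]
\item Exiting the corridor leads to $\lock(j,u)$ with $j$ uniform. If the exit is by $w^\theta$, then $u$ is an independent $\mathrm{Bernoulli}(p)$ bit. Otherwise $u=0$.
\item From $\lock(j,u)$ at a checkpoint, an action $a\in\cB$ leads to $\probe(j,u\ind{a=\beta})$. We say that the episode \emph{probes}. In all other cases, action $a$ at step $h$ leads from $\lock(j,u)$ to $\lock(j,u\ind{a=a^\theta_h})$.
\item The state $\probe(j,u)$ always leads to $\sink(j)$, which is absorbing.
\end{itemize}

\paragraph{Emissions and reward}
\begin{itemize}[itemsep=0pt]
\item Before step $H$, $\lock(j,u)$ emits $\mathsf{label}_j$ at checkpoints and $\mathsf{blank}$ at other steps. At step $H$ it emits $\mathsf{win}$ with probability $(1+u)/2$ and $\mathsf{blank}$ otherwise.
\item The state $\probe(j,u)$ emits $(i,b)\in[K]\times\{\pm1\}$ with probability $(1+u\sigma\mu_{j,i}b)/(2K)$.
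\item The state $\sink(j)$ emits its own name.
\end{itemize}
The episode wins if $o_H=\mathsf{win}$.

\paragraph{Null model}
To obtain $M_0$, take any one of these models and set $u=0$ at every exit from the corridor.

There are $2^n+5L\le S$ states and $2^n+2L+2K+2\le O$ observations, the latter because each of the four terms is at most $O/4$. Since $n+1\le H/8$, we have $|\cH|\ge\max\{1,3H/(40m)\}$. Since also $n\ge1$, equation \eqref{eq:N} gives
\begin{equation}\label{eq:Nmulti}
N\ge4\qquad\text{and}\qquad N\gtrsim SAH/m.
\end{equation}

\subsection{Properties of the construction}

\begin{lemma}
All these models, including $M_0$, are $m$-step $\alpha$-revealing.
\end{lemma}
\begin{proof}
Fix $h\le H-m+1$. Exactly one of the steps $h,\dots,h+m-2$ is a checkpoint. Let $\bv$ play $\beta$ at that step and follow $\ba^\theta$ at the others. The observation $o_h$ shows whether $s_h$ is a corridor, lock, probe or sink state. For a corridor or sink state it identifies $s_h$, and we set $g=e_{s_h}$.

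From $\lock(j,u)$, the window contains $\mathsf{label}_j$ followed by an emission $(i,b)$ of $\probe(j,u)$. From $\probe(j,u)$, it contains such an emission followed by $\sink(j)$. In both cases the window identifies $s_h$ up to its bit $u$, and $\E[\mu_{j,i}b]=u\sigma$. Call the two candidate states $s^0$ and $s^1$, and set
\[
g=e_{s^0}+\frac{\mu_{j,i}b}\sigma\,(e_{s^1}-e_{s^0}).
\]
Set $g=0$ on windows that cannot occur. Then $\E[g\mid s_h]=e_{s_h}$ for every state, and $\|g\|_1\le1+2/\sigma=1+1/(2\alpha)\le1/\alpha$. Lemma~\ref{lem:reveal} applies.
\end{proof}

\begin{lemma}\label{lem:multi}
These models form a door family with $z(\ba)\le1/(NA^{m-2})$. If $L=1$, the simulator can be chosen so that
\[
z(\ba)\le\frac{5\cdot\ind{\ba\text{ probes}}}{NA^{m-1}}.
\]
\end{lemma}
\begin{proof}
\emph{Prior.} At least $4H/5-1$ letters follow the door. Each has at least $2A/3\ge A^{5/8}$ possible values, as $A\ge3$. This gives at least $A^{H/2-1}$ words, which proves (i).

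\emph{Reward.} The hidden bit affects at most one observation in an episode: the one just after the probe if there is a probe, and $o_H$ otherwise. It affects nothing observed earlier. Call a probe at step $h>|w^\theta|$ \emph{correct} if $a_{1:h}=(a^\theta_{1:h-1},\beta)$. Averaging over the bit shows that $M_{\theta,\mu}$ produces observations exactly as $M_0$ does, with two exceptions.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item After a correct probe with label $j$, the pair $(i,b)$ has probability $(1+\delta\mu_{j,i}b)/(2K)$.
\item If $\ba=\ba^\theta$, the episode wins with probability $(1+p)/2$.
\end{enumerate}
In $M_0$, the pair in (a) is uniform and the probability in (b) is $1/2$. No word wins with probability above $1/2$ in $M_0$, so (ii) holds.

\emph{Simulation.} Let $\ell=|w^\theta|+m-1\le H-1$ be the first checkpoint after the door. An episode that uses $w^\theta$ does not show its label before step $\ell$, so the label may be drawn then. The simulator imitates $M_0$ with fresh randomness, except as follows.
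\begin{itemize}[itemsep=0pt]
\item If $a_{1:\ell-1}=a^\theta_{1:\ell-1}$, it reads a sample $((j,i),b)$ and uses $j$ as the label. It shows $(i,b)$ if a correct probe occurs, and discards $(i,b)$ otherwise.
\item If $\ba=\ba^\theta$, it reads a coin and shows $\mathsf{win}$ if the coin is $+1$ and $\mathsf{blank}$ if not.
\end{itemize}
Every correct probe is preceded by the prefix $a^\theta_{1:\ell-1}$, so the sample is available when needed. The label $j$ is uniform under both tape laws. Given $j$, the pair $(i,b)$ is independent of everything shown before the probe. It has the law in (a) under $\QQ_\mu$ and is uniform under $\QQ_0$. This proves (iii).

\emph{Counting.} Fix $\ba$. A sample is read only if $\theta$ matches the door of $\ba$ and its next $m-2$ letters. None of these letters is at a checkpoint, so this has probability at most $1/(NA^{m-2})$.

If $L=1$, there is no label to draw, and the simulator can postpone reading the sample until a correct probe occurs. A read then also requires that $\ba$ probes, and that $\beta$ equals the action of its unique probe. The last event is independent of $\ba^\theta$ and has probability $1/|\cB|\le5/A$.
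\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

Take $p=4\eps$ and apply Corollary~\ref{cor:pac}. By Lemma~\ref{lem:multi} and \eqref{eq:Nmulti},
\[
\frac{\sqrt D}{\bar z}\gtrsim
\begin{cases}
\sqrt{SO}\cdot NA^{m-2}\gtrsim S^{3/2}\sqrt O\,A^{m-1}H/m&\text{with }L=\lfloor S/8\rfloor,\\[2pt]
\sqrt O\cdot NA^{m-1}\gtrsim S\sqrt O\,A^mH/m&\text{with }L=1.
\end{cases}
\]
In both cases $NA^{H/2-1}\gtrsim SA^{H/2}H/m$. Choose the value of $L$ that gives the larger bound. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

Take $L=1$, let $\cM$ consist of $M_0$ and all the $M_{\theta,\mu}$, and put
\[
p=\min\Big\{\Big(\frac{NA^{m-1}\sqrt K}{4000\,\alpha^2T}\Big)^{1/3},\ \Big(\frac{NA^{H/2-1}}{50\,T}\Big)^{1/2},\ 1\Big\}.
\]
By \eqref{eq:Nmulti}, it suffices to find a model with expected regret $\gtrsim pT$. Let $R$ be the expected number of probing episodes in $M_0$.

Suppose first that $R>pT$. The optimal value of $M_0$ is $1/2$, and a probing episode never wins. The expected regret in $M_0$ is therefore at least $R/2>pT/2$.

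Suppose now that $R\le pT$. Lemma~\ref{lem:multi} and the choice of $p$ give
\[
\E_{M_0}\Big[\sum_{t\le T}z(\ba^{(t)})\Big]\le\frac{5pT}{NA^{m-1}}\le\frac{\sqrt K}{800\alpha^2p^2}=\frac{\sqrt D}{50\delta^2}.
\]
The second inequality in \eqref{eq:budget} also holds by the choice of $p$. Let $\hat w$ be a door played most often. By Proposition~\ref{prop:guess}, in some $M_{\theta,\mu}$ we have $\hat w\ne w^\theta$ with probability at least $0.3$. On that event, at least $T/2$ episodes do not use $w^\theta$. By \eqref{eq:gap}, the expected regret is at least $p/2$ times the expected number of such episodes, and hence at least $0.075\,pT$. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

\subsection{Construction of hard instances}

Put $p=4\eps$, $\delta=4\alpha p$, $D=\lfloor O/4\rfloor$ and $\cH=\{n+1,\dots,\lfloor H/2\rfloor\}$. Then $|\cH|\ge H/4>2$, so \eqref{eq:N} gives $N\ge4$ and $N\gtrsim SAH$. The secret $\theta=\ba^\theta$ is a uniform door followed by independent uniform letters.

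Outside the corridor there are three states, $\flash$, $\armed$ and $\dead$. Let $\delta_h=\delta$ for $h<H$ and $\delta_H=p$. Define numbers $p_h$ and distributions $\nu_h,\lambda_h$ by
\[
p_h=1-\prod_{t=h}^H(1-\delta_t),\qquad
\nu_h=\frac{\delta_h}{p_h}e_{\flash}+\Big(1-\frac{\delta_h}{p_h}\Big)e_{\armed},\qquad
\lambda_h=p_h\nu_h+(1-p_h)e_{\dead}.
\]

\paragraph{Transitions}
At step $h$, the next state is drawn as follows.
\begin{itemize}[itemsep=0pt]
\item After an exit by $w^\theta$, or after action $a^\theta_h$ in state $\flash$, it has law $\lambda_{h+1}$.
\item After action $a^\theta_h$ in state $\armed$, it has law $\nu_{h+1}$.
\item After any other exit, and after any other state-action pair outside the corridor, it is $\dead$.
\end{itemize}

\paragraph{Emissions and reward}
The three states emit pairs $(i,b)\in[D]\times\{\pm1\}$. Write $y_h(i,b)=\mu_ib$ for $h<H$ and $y_H(i,b)=b$. The states $\armed$ and $\dead$ emit a uniform pair. The state $\flash$ emits a uniform pair among those with $y_h=1$. The episode wins if $o_H$ is a pair with $b=+1$.

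\paragraph{Null model}
In $M_0$, every exit from the corridor leads to $\dead$.

There are $2^n+3\le S$ states and $2^n+2D\le O$ observations.

\subsection{Properties of the construction}

\begin{lemma}
Every $M_{\theta,\mu}$ is $1$-step $\alpha$-revealing.
\end{lemma}
\begin{proof}
Each column of $\TT_{h-1}$ is either a point mass in the corridor or a mixture of $\nu_h$ and $e_{\dead}$. Set $g(x)=e_x$ for a corridor observation $x$, and
\[
g(i,b)=e_{\dead}+\frac{p_h}{\delta_h}\,y_h(i,b)\,(\nu_h-e_{\dead}).
\]
The mean of $y_h$ is $0$ under $e_{\dead}$ and $\delta_h/p_h$ under $\nu_h$. So $g$ is unbiased for these two distributions, and hence for every column. For $h<H$ we have $p_h\le p+(H-1)\delta$, and for $h=H$ we have $p_h/\delta_h=1$. In both cases $p_h/\delta_h\le1/(4\alpha)+H-1$. Since $H\le1/(5\alpha)$,
\[
\|g\|_1\le1+\frac{2p_h}{\delta_h}\le\frac1{2\alpha}+2H\le\frac1\alpha.
\]
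Lemma~\ref{lem:reveal} applies.
\end{proof}

\begin{lemma}\label{lem:single}
These models form a door family with $z(\ba)\le2/N$.
\end{lemma}
\begin{proof}
At least $H/2-1$ letters follow the door, so (i) holds. Say that step $h$ is \emph{on track} if $h>|w^\theta|$ and $a_{1:h-1}=a^\theta_{1:h-1}$. At any other step, the state is in the corridor or is $\dead$, as in $M_0$.

We claim that at a step $h$ on track, the law of $s_h$ given the history before $o_h$ is $\lambda_h$. This holds just after the door. Assume it for some $h<H$, condition also on $o_h$, and suppose that $a_h=a^\theta_h$. If $s_h=\flash$, then $s_{h+1}\sim\lambda_{h+1}$ by definition. The other two states have the same emission law. Given $s_h\ne\flash$, the state is therefore $\armed$ with probability
\[
\frac{p_h-\delta_h}{1-\delta_h}=p_{h+1},
\]
and again $s_{h+1}\sim\lambda_{h+1}$. This proves the claim.

Consequently, at a step on track, $o_h=(i,b)$ has probability $(1+\delta_hy_h(i,b))/(2D)$ whatever was observed before. For $h<H$ this is the law of a sample. For $h=H$ it is the law of a uniform index together with an independent coin, which gives (ii). The simulator shows the next sample at each step $h<H$ on track. If step $H$ is on track, that is, if $\ba=\ba^\theta$, it shows a fresh uniform index and the next coin. At all other steps it imitates $M_0$. This gives (iii).

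Finally, fix $\ba$. A sample is read $d+1$ steps after its door only if $\theta$ matches that door and the next $d$ letters. Hence $z(\ba)\le N^{-1}\sum_{d\ge0}A^{-d}\le2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Apply Corollary~\ref{cor:pac} with $\bar z=2/N$, $D\gtrsim O$ and $N\gtrsim SAH$.
\end{proof}

\end{document}
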